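# The Normal Map-Based Proximal Stochastic Gradient Method: A Short Proof of Convergence and Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Jiang, and Milzarek proved that the iterates of the normal map-based proximal stochastic gradient method (Norm-SGD) converge almost surely on definable nonconvex composite problems, and deduced finite-time manifold identification. Their proof uses time windows, a maximal martingale inequality, Gronwall's lemma, and a strengthened Kurdyka–Łojasiewicz (KL) inequality for a merit function. We give a short proof that needs none of these. Following Bravo and Cominetti, we subtract a running average of the noise from the iterates. The corrected sequence decreases a merit function at every step, up to a summable error, and the ordinary KL inequality for the objective then yields convergence. The step size and noise assumptions are unchanged, and definability is relaxed to the KL property. The same descent estimate gives the global convergence theorem and the complexity bound, the latter with smaller constants.

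## 1. Introduction

We revisit the convergence theory of Norm-SGD for the composite problem

$$
\min_{x\in\mathbb R^d}\ \psi(x):=f(x)+\varphi(x). \tag{1.1}
$$

Here $\varphi$ takes values in $(-\infty,\infty]$, and $f:\mathbb R^d\to\mathbb R$ is $C^1$ on a neighborhood of $\operatorname{dom}\varphi$. Two conditions are in force throughout.

- **(H.1)** $\varphi$ is proper, convex, and lower semicontinuous (lsc), and $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}\varphi$.
- **(H.2)** $\bar\psi:=\inf\psi$ is finite.

Fix $\lambda>0$. The proximity operator and Robinson's normal map [20] are

$$
Pz:=\operatorname*{argmin}_x\ \varphi(x)+\tfrac1{2\lambda}\|x-z\|^2,\qquad F(z):=\nabla f(Pz)+\lambda^{-1}(z-Pz).
$$

The following method is due to Qiu, Jiang, and Milzarek [15].

> **Norm-SGD.** Given $z^0\in\mathbb R^d$ and deterministic step sizes $\alpha_k>0$, iterate
> $$x^k=Pz^k,\qquad z^{k+1}=z^k-\alpha_k\big(g^k+\lambda^{-1}(z^k-x^k)\big).$$

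The stochastic gradient $g^k$ is $\mathcal F_{k+1}$-measurable for a filtration $\{\mathcal F_k\}$. We write $e^k:=g^k-\nabla f(x^k)$, $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$, and $\tau_k:=\sum_{i<k}\alpha_i$. The stochastic assumptions are those of [15].

- **(S.1)** $\mathbb E_k[e^k]=0$ almost surely (a.s.).
- **(S.2)** $\mathbb E_k\|e^k\|^2\le\sigma_k^2$ a.s., for constants $\sigma_k\ge0$.
- **(S.3)** $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2\sigma_k^2<\infty$.

The main theorem of [15] is Theorem 4.2. It assumes in addition that $\psi$ is definable, that $\liminf_k\|x^k\|<\infty$ a.s., and that $\sum_k\alpha_k^2\sigma_k^2\tau_{k+1}^\mu<\infty$ for some $\mu>1$. Its conclusion is that $x^k$ converges a.s. to a stationary point. Our aim is a simpler proof of this theorem and of the results surrounding it.

- *(Descent)* One deterministic inequality, applied at every iteration, replaces the time window analysis (Proposition 2.3).
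- *(Complexity and global convergence)* Both follow by summing this inequality (Theorems 3.1 and 3.3).
- *(Iterate convergence and identification)* We prove the main theorem for all KL objectives, and deduce identification (Theorems 4.2 and 4.6).

Beyond textbook facts, we use two external results: the Robbins–Siegmund theorem, and the KL property of definable functions. No result of [15] is assumed.

### 1.1. Notation and normalization

Set $\ell:=1+\lambda L$ and $\Psi:=\psi\circ P$. The substitution

$$
(f,\varphi,g^k,\alpha_k,\sigma_k,L,\lambda)\ \mapsto\ (\lambda f,\lambda\varphi,\lambda g^k,\alpha_k/\lambda,\lambda\sigma_k,\lambda L,1)
$$

leaves $P$, $\ell$, and the iterates unchanged. It multiplies $\psi$ and $F$ by $\lambda$ and preserves all our hypotheses. **We therefore take $\lambda=1$ in Section 1.2, in the auxiliary results, and in all proofs.** The theorems are stated for general $\lambda$.

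With this normalization, the standard properties of $P$ read as follows [3]. Both $P$ and $I-P$ are nonexpansive, $z-Pz\in\partial\varphi(Pz)$, and

$$
\langle z-y,\,Pz-Py\rangle\ge\|Pz-Py\|^2. \tag{1.2}
$$

Hence $F$ is $\ell$-Lipschitz. Since $\partial\psi=\nabla f+\partial\varphi$, we also have $F(z)\in\partial\psi(Pz)$, so

$$
\operatorname{dist}(0,\partial\psi(Pz))\le\|F(z)\|. \tag{1.3}
$$

In particular, $P$ maps zeros of $F$ into $\operatorname{crit}\psi:=\{x:0\in\partial\psi(x)\}$.

### 1.2. Averaging the noise

The map $G(x):=x-\nabla f(x)$ is $\ell$-Lipschitz on $\operatorname{dom}\varphi$, and $F(z)=z-G(Pz)$. Thus Norm-SGD reads

$$
z^{k+1}=(1-\alpha_k)z^k+\alpha_kG(Pz^k)-\alpha_ke^k.
$$

We introduce the averaged noise $w^k$ and the corrected iterates $y^k$:

$$
w^0:=0,\qquad w^{k+1}:=(1-\alpha_k)w^k-\alpha_ke^k,\qquad y^k:=z^k-w^k.
$$

Subtraction cancels $e^k$ and gives $y^{k+1}=(1-\alpha_k)y^k+\alpha_kG(Pz^k)$. With $b^k:=G(Py^k)-G(Pz^k)$, this becomes

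$$
y^{k+1}=y^k-\alpha_k\big(F(y^k)+b^k\big),\qquad \|b^k\|\le\ell\|w^k\|. \tag{1.4}
$$

So $y^k$ follows the same method as $z^k$, with $e^k$ replaced by $b^k$. The gain is that $\sum_k\alpha_k\|b^k\|^2$ is a.s. finite under (S.1)–(S.3), whereas $\sum_k\alpha_k\|e^k\|^2$ typically diverges. We can therefore treat $b^k$ as an arbitrary deterministic error.

### 1.3. Further background

The reduction in Section 1.2 is that of Bravo and Cominetti [5, Section 2.1]. They apply it to stochastic Krasnoselskii–Mann iterations of nonexpansive maps. The fixed-point form of Norm-SGD is noted in [15], but the reduction is not used there. Since $G\circ P$ need not be nonexpansive, the convergence results of [5] do not apply to (1.1).

In place of nonexpansiveness we use the merit function of Ouyang and Milzarek [14], as [15] does, with a slightly different weight. Proposition 2.3 is a one-step counterpart of [15, Lemma 2.3 and Proposition 2.5]. Its function value estimate follows the same lines as theirs, while its normal map estimate reduces to convexity of the squared norm.

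The time windows in [15] go back to Tadić [21]. In [8], Huang, Pu, and Nedić analyze distributed normal map methods by a multi-step argument as well. In [18], Qiu, Ma, Milzarek, and Zhang combine the convergence theorem of [15] with saddle avoidance. We know of no earlier proof of that theorem other than the original one. The sources of our KL argument are discussed in Section 4.2.2.

## 2. Preliminaries and basic estimates

Section 2.1 bounds the function values and the averaged noise. Section 2.2 proves the descent inequality on which all later results rest.

### 2.1. Two auxiliary lemmas

The proofs of both lemmas take a few lines and are given in Appendix B.

**Lemma 2.1 (Function values).** *For all $y,y^+\in\mathbb R^d$, with $\Delta:=y^+-y$ and $\delta:=Py^+-Py$,*

$$
\Psi(y^+)-\Psi(y)\le\langle F(y)+\Delta,\delta\rangle+\big(\tfrac L2-1\big)\|\delta\|^2, \tag{2.1}
$$

$$
|\Psi(y^+)-\Psi(y)|\le\|F(y)\|\,\|\Delta\|+2\ell\|\Delta\|^2. \tag{2.2}
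$$

*In particular, $\Psi$ is continuous and grows at most quadratically.*

**Lemma 2.2 (Averaged noise).** *Assume (S.1)–(S.2).*

*(a) If $\alpha_k\le1$ for $k<K$, then $\sum_{k<K}\alpha_k\mathbb E\|w^k\|^2\le\sum_{k<K}\alpha_k^2\sigma_k^2$.*

*(b) If (S.3) holds and $\mu\ge0$ satisfies $\sum_k\alpha_k^2\sigma_k^2\tau_{k+1}^\mu<\infty$, then $w^k\to0$ a.s. and in $L^2$, and*

$$
\mathbb E\sum_{k\ge1}\alpha_k\tau_k^\mu\|w^k\|^2<\infty.
$$

### 2.2. Merit function and one-step descent

Define

$$
H(z):=\Psi(z)+c\lambda\|F(z)\|^2,\qquad c:=\frac1{4\ell^2}\le\frac14.
$$

Like $\psi$, the function $H$ is multiplied by $\lambda$ under the normalization.

**Proposition 2.3 (One-step descent).** *Let $y,b\in\mathbb R^d$ and $0<\alpha\le1/(2\ell)$. Put $y^+:=y-\alpha(F(y)+b)$ and $\delta:=Py^+-Py$. Then*

$$
\Psi(y^+)\le\Psi(y)-\tfrac1{2\alpha}\|\delta\|^2+\alpha\|b\|^2, \tag{2.3}
$$

$$
H(y^+)\le H(y)-c\alpha\|F(y)\|^2+\tfrac32\alpha\|b\|^2. \tag{2.4}
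$$

*Proof.* With $\Delta=y^+-y$, we have $F(y)+\Delta=-(\frac1\alpha-1)\Delta-b$. Since $\alpha\le1$, (2.1) and (1.2) give

$$
\Psi(y^+)-\Psi(y)\le-\big(\tfrac1\alpha-\tfrac L2\big)\|\delta\|^2-\langle b,\delta\rangle.
$$

Now (2.3) follows from $\frac L2\le\frac1{4\alpha}$ and $-\langle b,\delta\rangle\le\alpha\|b\|^2+\frac1{4\alpha}\|\delta\|^2$.

Next, $F=I-G\circ P$ yields

$$
F(y^+)=(1-\alpha)F(y)-\alpha\Big[b+\frac{G(Py^+)-G(Py)}{\alpha}\Big].
$$

By convexity of the squared norm,

$$
\|F(y^+)\|^2\le(1-\alpha)\|F(y)\|^2+2\alpha\|b\|^2+\tfrac{2\ell^2}{\alpha}\|\delta\|^2.
$$

Multiply by $c$ and add (2.3). The terms in $\delta$ cancel, and $1+2c\le\frac32$ gives (2.4). ∎

## 3. Complexity and global convergence

We now apply Proposition 2.3 to (1.4). To return from $y^k$ to $z^k$, we use the Lipschitz continuity of $F$ and (2.2):

$$
\begin{aligned}
\|F(z^k)\|^2&\le2\|F(y^k)\|^2+2\ell^2\|w^k\|^2,\\
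|\psi(x^k)-\Psi(y^k)|&\le\|F(y^k)\|\,\|w^k\|+2\ell\|w^k\|^2.
\end{aligned} \tag{3.1}
$$

### 3.1. A non-asymptotic bound

This subsection is not needed for the main theorem.

**Theorem 3.1 (Complexity).** *Assume (H.1)–(H.2), (S.1)–(S.2), and $\alpha_k\le\lambda/(2\ell)$ for $k<K$. Then*

$$
\sum_{k<K}\alpha_k\,\mathbb E\|F(z^k)\|^2\le8\ell^2\,[H(z^0)-\bar\psi]+\frac{14\ell^4}{\lambda}\sum_{k<K}\alpha_k^2\sigma_k^2.
$$

*Proof.* Put $S:=\sum_{k<K}\alpha_k^2\sigma_k^2$. Sum (2.4) along (1.4), and use $y^0=z^0$, $H\ge\bar\psi$, and Lemma 2.2(a). This gives

$$
c\sum_{k<K}\alpha_k\mathbb E\|F(y^k)\|^2\le H(z^0)-\bar\psi+\tfrac32\ell^2S.
$$

By (3.1) and Lemma 2.2(a), the sum in the theorem is at most $8\ell^2[H(z^0)-\bar\psi]+(12\ell^4+2\ell^2)S$. Use $\ell\ge1$ and undo the normalization. ∎

*Remark 3.2.* The bound in [15, Theorem 3.3] involves $\xi=(2+2\lambda^2L^2)^{-1}$ and $T=\sqrt\xi/(8(L+2/\lambda))$. It requires $\alpha_k\le T/5$, has coefficients $10/\xi$ and $400/(T\xi)$, and uses the merit weight $\xi\lambda/2$. We have

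$$
\frac T5\le\frac\lambda{2\ell},\qquad c\le\frac\xi2,\qquad \ell^2\le\frac1\xi,\qquad \frac{\ell^4}\lambda\le\frac1{8T\xi}.
$$

Dividing by $\sum_{k<K}\alpha_k$ therefore recovers that bound on $\min_{k<K}\mathbb E\|F(z^k)\|^2$, with $8$ and $2$ in place of $10$ and $400$.

### 3.2. Asymptotic stationarity

The next result contains [15, Theorem 3.6].

**Theorem 3.3 (Global convergence).** *Assume (H.1)–(H.2) and (S.1)–(S.3). Then $\|F(z^k)\|$ and $\operatorname{dist}(0,\partial\psi(x^k))$ tend to zero a.s. and in $L^2$. Moreover, $\psi(x^k)$ converges a.s. and in $L^1$ to a real random variable $\psi^*$.*

*Proof.* Fix $m\ge1$ such that $\alpha_k\le1/(2\ell)$ for $k\ge m$, and put

$$
s_k:=\|F(y^k)\|+\|b^k\|,\qquad u_k:=2\sum_{i\ge k}\alpha_i\|b^i\|^2.
$$

By Lemma 2.2(b) with $\mu=0$, the variable $u_m$ is integrable and $u_k\to0$ a.s. Since $c\|F(y^k)\|^2+\frac12\|b^k\|^2\ge\frac c2s_k^2$, inequality (2.4) gives

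$$
H(y^{k+1})+u_{k+1}\le H(y^k)+u_k-\tfrac c2\,\alpha_ks_k^2\qquad(k\ge m). \tag{3.2}
$$

By (2.3), $\Psi(y^k)+u_k$ is also nonincreasing for $k\ge m$. Both sequences are bounded below by $\bar\psi$, so both converge a.s. Hence $\Psi(y^k)$ has a finite limit $\psi^*$, and the difference $c\|F(y^k)\|^2$ of the two sequences converges as well. Its limit is zero, because $\sum_k\alpha_ks_k^2<\infty$ by (3.2), while $\sum_k\alpha_k=\infty$.

For $k\ge m$, the nonnegative variables $\Psi(y^k)-\bar\psi$ and $c\|F(y^k)\|^2$ are bounded by $H(y^m)+u_m-\bar\psi$. This bound is integrable: $H$ grows at most quadratically, and $y^m\in L^2$ because $F$ is Lipschitz and each $e^k\in L^2$. Dominated convergence gives $\Psi(y^k)\to\psi^*$ in $L^1$ and $F(y^k)\to0$ in $L^2$.

Since $w^k\to0$ a.s. and in $L^2$, all assertions now follow from (3.1) and (1.3). ∎

## 4. Convergence of the iterates and identification

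### 4.1. The Kurdyka–Łojasiewicz property

We need only the usual one-sided KL inequality, and only for $\psi$.

**Definition 4.1.** The function $\psi$ has the *KL property* at $\bar x$ if there are $\rho,\eta\in(0,\infty)$ and a continuous concave $\varrho:[0,\eta)\to\mathbb R_+$, with $\varrho(0)=0$, $\varrho\in C^1((0,\eta))$, and $\varrho'>0$, such that

$$
\varrho'\big(\psi(x)-\psi(\bar x)\big)\operatorname{dist}(0,\partial\psi(x))\ge1 \tag{4.1}
$$

whenever $\|x-\bar x\|<\rho$ and $0<\psi(x)-\psi(\bar x)<\eta$.

Every proper lsc function that is definable in an o-minimal structure has the KL property at each point where its subdifferential is nonempty; see [4] and [1, Theorem 4.1]. Our $\psi$ is proper and lsc, since $f$ is continuous on $\operatorname{dom}\varphi$ and bounded on its bounded subsets. So definability of $\psi$ implies the following assumption.

- **(H.3)** $\psi$ has the KL property at every point of $\operatorname{crit}\psi$.

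### 4.2. Convergence of the iterates

Let $\mathcal X$ be the event $\{\liminf_k\|x^k\|<\infty\}$.

**Theorem 4.2.** *Assume (H.1)–(H.3), (S.1)–(S.2), and*

$$
\alpha_k\to0,\qquad\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k^2\sigma_k^2\Big(\sum_{i=0}^k\alpha_i\Big)^\mu<\infty \tag{4.2}
$$

*for some $\mu>1$. Then, a.s. on $\mathcal X$, the sequence $z^k$ converges to a zero $z^*$ of $F$, and $x^k\to x^*:=Pz^*\in\operatorname{crit}\psi$.*

*Remark 4.3.* For definable $\psi$ and $\mathbb P(\mathcal X)=1$, this gives [15, Theorem 4.2]. The proof uses the KL property at only one accumulation point of each trajectory.

#### 4.2.1. Proof of Theorem 4.2

Condition (4.2) implies (S.3), so the proof of Theorem 3.3 applies, and we keep its notation. Discard a null set and fix an outcome in $\mathcal X$. By that proof and Lemma 2.2(b), we have (3.2) and

$$
w^k\to0,\qquad s_k\to0,\qquad\Psi(y^k)\to\psi^*,\qquad\tau_k^\mu u_k\le2\ell^2\sum_{i\ge k}\alpha_i\tau_i^\mu\|w^i\|^2\to0.
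$$

The rest of the argument is deterministic.

**Step 1:** *An accumulation point.* We have $z^k=F(z^k)+G(x^k)$, where $F(z^k)\to0$ and $G$ is Lipschitz on $\operatorname{dom}\varphi$. As $x^k$ has a bounded subsequence, so do $z^k$ and $y^k$. Let $z^*$ be an accumulation point of $y^k$. By continuity, $F(z^*)=0$ and $\Psi(z^*)=\psi^*$. Thus $x^*:=Pz^*$ is stationary and $\psi(x^*)=\psi^*$.

Take $\rho,\eta,\varrho$ from the KL property at $x^*$. By (3.2),

$$
V_k:=H(y^k)+u_k-\psi^*\qquad(k\ge m)
$$

is nonincreasing with limit zero. Choose $n\ge m$ such that, for all $k\ge n$,

$$
V_k<\eta,\qquad s_k\le1,\qquad u_k\le\tau_k^{-\mu},\qquad\tau_{k+1}\le2\tau_k.
$$

**Step 2:** *A summable bound for the steps near $z^*$.* Fix $\theta\in[\frac12,1)$ with $\mu\theta>1$. The function

$$
h(t):=\varrho'(t/2)+(4/t)^\theta
$$

is positive, nonincreasing, and integrable on $(0,\eta)$. For $k\ge n$, put

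$$
r_k:=\alpha_k\tau_k^{-\mu\theta}+\frac2c\int_{V_{k+1}}^{V_k}h(t)\,dt.
$$

These numbers are summable, since

$$
\sum_{k\ge n}r_k\le2^{\mu\theta}\int_{\tau_n}^\infty t^{-\mu\theta}\,dt+\frac2c\int_0^{\eta}h(t)\,dt<\infty.
$$

We claim that

$$
k\ge n\ \text{ and }\ \|y^k-z^*\|<\rho\quad\Longrightarrow\quad\|y^{k+1}-y^k\|\le\alpha_ks_k\le r_k. \tag{4.3}
$$

The first inequality follows from (1.4). The second is clear if $s_k\le\tau_k^{-\mu\theta}$, so suppose $s_k>\tau_k^{-\mu\theta}$. Then $V_k>0$ by (3.2), and both $u_k$ and $c\|F(y^k)\|^2$ are at most $s_k^{1/\theta}$. Hence

$$
V_k\le\big[\Psi(y^k)-\psi^*\big]+2s_k^{1/\theta}.
$$

One of the two terms on the right is at least $V_k/2$.

- If it is the first, then $V_k/2\le\Psi(y^k)-\psi^*\le V_k<\eta$. Since $\|Py^k-x^*\|<\rho$, we may apply (4.1) at $Py^k$. With (1.3) and the monotonicity of $\varrho'$, this gives $s_k\,\varrho'(V_k/2)\ge1$.
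- If it is the second, then $s_k\,(4/V_k)^\theta\ge1$.

In both cases $s_kh(V_k)\ge1$. By (3.2) and the monotonicity of $h$,

$$
\alpha_ks_k\le\alpha_ks_k^2\,h(V_k)\le\tfrac2c\,(V_k-V_{k+1})\,h(V_k)\le r_k.
$$

This proves (4.3).

**Step 3:** *Convergence.* Let $0<\varepsilon<\rho$. As $z^*$ is an accumulation point, there is $j\ge n$ with $\|y^j-z^*\|+\sum_{i\ge j}r_i<\varepsilon$. Induction using (4.3) gives

$$
\|y^k-z^*\|\le\|y^j-z^*\|+\sum_{i=j}^{k-1}r_i<\varepsilon\qquad\text{for all }k\ge j.
$$

Thus $y^k\to z^*$. Consequently $z^k=y^k+w^k\to z^*$ and $x^k=Pz^k\to x^*$. ∎

#### 4.2.2. Comparison with existing KL-based arguments

Step 3 is the standard trapping argument; see Attouch, Bolte, and Svaiter [2]. For smooth objectives and power-type $\varrho$, convergence of stochastic gradient iterates is proved by Tadić [21], Dereich and Kassing [6], and Qiu et al. [16, 17]. Adding an error tail such as $u_k$ to restore monotonicity is also an established device [12, 15].

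To separate this tail from the objective gap, Li, Milzarek, and Qiu [12] assume a quasi-additivity property of $1/\varrho'$. In [15], a related property is derived from o-minimality, following Josz, Lai, and Li [9]. Mordukhovich and Pérez-Aros [13] avoid quasi-additivity in their analysis of inexact proximal reshuffling. They distinguish the indices at which the gap dominates from those at which the tail dominates. Step 2 is a version of that case distinction, and here it also disposes of the term $c\|F\|^2$. The results of [13] concern a different algorithm and do not cover persistent gradient noise.

The table shows what replaces each part of the original proof.

| In [15] | Here |
|---|---|
| Time windows and Gronwall bounds within them (Lemmas 2.1, 3.2) | Identity (1.4) |
| Burkholder–Davis–Gundy estimate (Lemma 2.2) | Scalar recursion (B.1) |
| Passage from window endpoints to all indices (Lemma 3.5) | Continuity bounds (3.1) |
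| Construction of a special $\varrho$ and transfer of the KL inequality to $H$ (Lemma 4.1) | Case distinction in Step 2 |

### 4.3. Identification of the active manifold

We use Lewis's notion of partial smoothness [11], in the form adopted in [15].

**Definition 4.4.** The function $\varphi$ is *partly smooth* at $\bar x$ relative to a set $\mathcal M\ni\bar x$ if $\partial\varphi(\bar x)\neq\emptyset$ and the following hold.

(a) Near $\bar x$, the set $\mathcal M$ is a $C^2$ submanifold on which $\varphi$ is $C^2$.

(b) The subspace parallel to the affine hull of $\partial\varphi(\bar x)$ is the normal space $N_{\mathcal M}(\bar x)$.

(c) The map $\partial\varphi$ is continuous at $\bar x$ relative to $\mathcal M$.

The next lemma is a special case of the identification theorem of Hare and Lewis [7]. A version due to Lee [10, Lemma 2] is quoted in [15]. For completeness, Appendix B.3 gives a direct proof.

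**Lemma 4.5.** *Let $z^k\to\bar z$ and $\bar x:=P\bar z$. Suppose that $\varphi$ is partly smooth at $\bar x$ relative to $\mathcal M$ and that $\bar z-\bar x\in\operatorname{ri}\partial\varphi(\bar x)$. Then $Pz^k\in\mathcal M$ for all large $k$.*

**Theorem 4.6 (Identification).** *In the setting of Theorem 4.2, suppose that for almost every outcome in $\mathcal X$, the function $\varphi$ is partly smooth at $x^*$ relative to a set $\mathcal M_{x^*}$ and $0\in\operatorname{ri}\partial\psi(x^*)$. Then, a.s. on $\mathcal X$, we have $x^k\in\mathcal M_{x^*}$ for all large $k$.*

*Proof.* Theorem 4.2 gives $z^k\to z^*$ with $F(z^*)=0$. Hence $z^*-x^*=-\nabla f(x^*)\in\operatorname{ri}\partial\varphi(x^*)$, and Lemma 4.5 applies. ∎

## 5. Conclusion

After the averaged noise is subtracted, Norm-SGD becomes an inexact descent method along each sample path. One descent inequality and the ordinary KL property then give the complexity, global convergence, and iterate convergence theorems of [15], and identification follows. The assumptions on the noise enter only through Lemma 2.2 and the square integrability of $e^k$.

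## Appendix A. A stochastic tool

**Lemma A.1 (Robbins–Siegmund [19]).** *Let $X_k,Y_k\ge0$ be adapted random variables, and let $\varepsilon_k\ge0$ be summable constants. Suppose that $\mathbb E_kX_{k+1}\le X_k-Y_k+\varepsilon_k$ for all $k$ beyond a fixed index. Then, a.s., $X_k$ has a finite limit and $\sum_kY_k<\infty$.*

The lemma applies in particular to deterministic sequences.

## Appendix B. Proofs of the auxiliary lemmas

### B.1. Proof of Lemma 2.1

Write $p=Py$ and $p^+=Py^+$. The descent lemma on the convex set $\operatorname{dom}\varphi$ and the inclusion $y^+-p^+\in\partial\varphi(p^+)$ give

$$
f(p^+)-f(p)\le\langle\nabla f(p),\delta\rangle+\tfrac L2\|\delta\|^2,\qquad\varphi(p^+)-\varphi(p)\le\langle y^+-p^+,\delta\rangle.
$$

Their sum is (2.1), because $\nabla f(p)+y^+-p^+=F(y)+\Delta-\delta$.

Since $\|\delta\|\le\|\Delta\|$, the right side of (2.1) is at most $\|F(y)\|\|\Delta\|+\ell\|\Delta\|^2$. Exchanging $y$ and $y^+$ and using $\|F(y^+)\|\le\|F(y)\|+\ell\|\Delta\|$ gives (2.2). ∎

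### B.2. Proof of Lemma 2.2

Each $w^k$ is $\mathcal F_k$-measurable and square integrable. By (S.1)–(S.2),

$$
\mathbb E_k\|w^{k+1}\|^2\le(1-\alpha_k)^2\|w^k\|^2+\alpha_k^2\sigma_k^2. \tag{B.1}
$$

For (a), use $(1-\alpha_k)^2\le1-\alpha_k$, take expectations, and sum.

For (b), put $X_k:=\tau_k^\mu\|w^k\|^2$. For large $k$ we have $\alpha_k\le1$ and $\tau_k\ge\max\{1,\mu\}$, so

$$
(1-\alpha_k)(\tau_{k+1}/\tau_k)^\mu\le\exp(-\alpha_k+\mu\alpha_k/\tau_k)\le1.
$$

Multiplying (B.1) by $\tau_{k+1}^\mu$ therefore gives

$$
\mathbb E_kX_{k+1}\le X_k-\alpha_kX_k+\alpha_k^2\sigma_k^2\tau_{k+1}^\mu.
$$

By Lemma A.1, $X_k$ converges and $\sum_k\alpha_kX_k<\infty$ a.s. Since $\sum_k\alpha_k=\infty$, the limit is zero. The same argument for the numbers $\mathbb EX_k$ gives $\sum_k\alpha_k\mathbb EX_k<\infty$ and $\mathbb EX_k\to0$. Finally, $\|w^k\|^2\le X_k$ for large $k$. ∎

### B.3. Proof of Lemma 4.5

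Choose a closed ball $B$ centered at $\bar x$ so small that $\mathcal M\cap B$ is compact and $\varphi$ is continuous on it. Let $p^k$ minimize $\varphi+\frac12\|\cdot-z^k\|^2$ over $\mathcal M\cap B$. Every accumulation point of $p^k$ minimizes $\varphi+\frac12\|\cdot-\bar z\|^2$ over this set, and so equals $\bar x$. Hence

$$
p^k\to\bar x,\qquad v^k:=z^k-p^k\to\bar v:=\bar z-\bar x.
$$

It suffices to show that $v^k\in\partial\varphi(p^k)$ for large $k$, since then $Pz^k=p^k\in\mathcal M$.

For large $k$, the point $p^k$ is interior to $B$, and the closed convex set $\partial\varphi(p^k)$ is nonempty by Definition 4.4(c). Let $q^k$ be the projection of $v^k$ onto it. Both $\varphi+\frac12\|\cdot-z^k\|^2$ and $\varphi-\langle q^k,\cdot\rangle$ have a local minimum on $\mathcal M$ at $p^k$. Subtracting the first-order conditions gives $v^k-q^k\in N_{\mathcal M}(p^k)$.

Suppose that $v^k\ne q^k$ infinitely often. Along a subsequence, $\nu^k:=(v^k-q^k)/\|v^k-q^k\|$ converges to a unit vector $\nu\in N_{\mathcal M}(\bar x)$. The projection inequality gives $\langle\nu^k,v-v^k\rangle\le0$ for all $v\in\partial\varphi(p^k)$. By Definition 4.4(c), each element of $\partial\varphi(\bar x)$ is a limit of elements of $\partial\varphi(p^k)$. Therefore

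$$
\langle\nu,v-\bar v\rangle\le0\qquad\text{for all }v\in\partial\varphi(\bar x).
$$

But Definition 4.4(b) and $\bar v\in\operatorname{ri}\partial\varphi(\bar x)$ imply that $\bar v+t\nu\in\partial\varphi(\bar x)$ for small $t>0$. This is a contradiction. ∎
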